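\documentclass[10pt,twocolumn,aps,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Relative entropy distances without convexity:\protect\\
a sharp Harnack inequality, Stein's lemma for noise-stable sets, and Gibbs families}
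\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Winter asked whether his continuity bound for the relative entropy distance
from a convex set extends to non-convex sets, such as product states or Gibbs
states. We show that, in finite dimension, closure under local depolarizing
noise can take the place of convexity. The reason is a sharp inequality of
Harnack type: moving the first argument of the relative entropy in Wasserstein
distance can be compensated by adding noise to the second. This gives the
optimal modulus of continuity for the class of all noise-stable sets. The same
method proves a generalized quantum Stein's lemma, for the worst alternative in
any noise-stable set, whenever Lipschitz observables concentrate under the
source. The set need not be convex, and the source need not be memoryless: it
may be any marginal of a unique gapped frustration-free ground state.

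For Gibbs states with arbitrary couplings on a fixed interaction hypergraph, we
obtain a dichotomy. A Fannes-type bound, uniform in the local dimension, holds
for quantum systems exactly when the maximal hyperedges are disjoint, and for
classical systems exactly when the hypergraph is acyclic.
\end{abstract}

\maketitle

\section{Introduction}
Many measures of correlation and of quantum resources have the form
\[
  D_C(\rho)=\inf_{\gamma\in C}D(\rho\|\gamma),
\]
where $D(\rho\|\gamma)=\tr\rho(\log\rho-\log\gamma)$ and $C$ is a set of
positive semidefinite operators. Throughout, Hilbert spaces are finite
dimensional, logarithms are binary, and $h$ is the binary entropy. For a
compact convex set $C$ with an element of full rank,
Winter~\cite{Winter} proved, improving
on~\cite{DonaldHorodecki,AlickiFannes,Synak}, that
$\frac12\|\rho-\sigma\|_1\le\epsilon$ implies
\begin{equation}
  \label{eq:winter}
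  |D_C(\rho)-D_C(\sigma)|\le\epsilon\kappa+g(\epsilon).
\end{equation}
Here $\kappa=\sup D_C-\inf D_C$ and
$g(\epsilon)=(1+\epsilon)h\bigl(\frac{\epsilon}{1+\epsilon}\bigr)$. He raised
the problem of removing the convexity assumption, and named product states and
Gibbs states as test cases. Some assumption has to remain, since $D_C$ can be
discontinuous~\cite{WeisKnauf}.

Our starting point is the coupling proof of Fannes' inequality with
which~\cite{Winter} opens. For probability distributions, that argument proves
a stronger statement, in which no set appears at all. Let $N_\epsilon$ be the
channel on $d$ letters which, with probability $\epsilon$, replaces its input
by a uniformly random different letter.

\begin{lemma}
  \label{lemma:classical}
  Let $p$, $q$, $r$ be distributions on $d$ letters, with
  $\frac12\|p-q\|_1\le\epsilon\le1-\frac1d$. Then
  \[
    D(p\|N_\epsilon r)\le D(q\|r)+\epsilon\log(d-1)+h(\epsilon).
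  \]
\end{lemma}
\begin{proof}
Couple $X\sim p$ and $Y\sim q$ with $\Pr\{X\ne Y\}\le\epsilon$, and compare
their joint law with $r(y)N_\epsilon(x|y)$. Data processing and the chain rule
give
\[
  D(p\|N_\epsilon r)\le D(q\|r)-H(X|Y)-\mathbb{E}\log N_\epsilon(X|Y).
\]
Drop the conditional entropy. The last term is non-decreasing in
$\Pr\{X\ne Y\}$, and has the claimed value when this probability is
$\epsilon$.
\end{proof}

Uniform $r$ gives the sharp Fannes inequality. Minimizing over $r\in C$ gives
the same bound for $D_C$, for any set $C$ that is mapped into itself by the
noise. For diffusions, estimates of this kind are called log-Harnack
inequalities~\cite{Wang}. Our first result is the sharp quantum, many-body
version of Lemma~\ref{lemma:classical}.

The closest earlier work is the following. De~Palma and
Trevisan~\cite{DePalmaTrevisan} proved the corresponding bound for the von
Neumann entropy in the Wasserstein distance of~\cite{DMTL}. From them, and from
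Polyanskiy and Wu~\cite{PolyanskiyWu}, we take the idea that local noise makes
a logarithm Lipschitz. The sharp bound for the conditional entropy was found
for equal marginals in~\cite{BLT,Audenaert-et-al}, and in general
in~\cite{Sharp}. Mazzola, Sutter and Renner~\cite{MSR} proved Wasserstein
continuity of the relative entropy of entanglement, together with a Stein's
lemma for almost i.i.d.\ sources. The generalized quantum Stein's lemma itself
was formulated in~\cite{BrandaoPlenio} and proved
in~\cite{HayashiYamasaki,Lami}, for i.i.d.\ sources. All these results concern
convex sets. Star-shaped sets can be treated in trace distance by the argument
of~\cite{DonaldHorodecki}, as is done in~\cite{Blakaj}.

Section~\ref{sec:harnack} contains the Harnack inequality, and
Section~\ref{sec:distances} the continuity bounds for noise-stable sets. That
section also extends Eq.~(\ref{eq:winter}) to sets with a multi-affine
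parametrization. In Section~\ref{sec:stein} we show that, for noise-stable $C$
and concentrating sources, $D_C$ is a hypothesis testing exponent.
Section~\ref{sec:gibbs} decides for which interaction hypergraphs the Gibbs
states admit a Fannes-type bound.

\section{A Harnack inequality}
\label{sec:harnack}
Consider sites $A_1,\ldots,A_n$ of dimension $d\ge2$, and a further system $B$,
possibly trivial, whose dimension will not enter any bound.
Following~\cite{DMTL}, the Wasserstein distance of two states on
$A_1\ldots A_nB$ is
\[
  \|\rho-\sigma\|_{W}=\min\sum_{i=1}^n\frac12\|X_i\|_1 .
\]
The minimum is over Hermitian $X_i$ with $\sum_iX_i=\rho-\sigma$ and
$\tr_{A_i}X_i=0$. Such operators exist precisely when $\rho^B=\sigma^B$. In
that case, for $n=1$, we recover the trace distance.

For a Hermitian $G$ we write $\|G\|_L\le L$ if, for every $i$, there is a
Hermitian $G_i$ acting trivially on $A_i$ with $0\le G-G_i\le L\1$. Since
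$\tr X_iG_i=0$ and $\tr X_i=0$, this implies
\begin{equation}
  \label{eq:duality}
  \tr(\rho-\sigma)G\le L\,\|\rho-\sigma\|_W .
\end{equation}
We regard $k$ copies of the system as having $kn$ sites. Exchanging one copy
at a time then shows
\begin{equation}
  \label{eq:tensor}
  \|\rho^{\ox k}-\sigma^{\ox k}\|_W\le k\,\|\rho-\sigma\|_W .
\end{equation}

Let $\cE_i(X)=\frac1d\1^{A_i}\ox\tr_{A_i}X$. This map is the average of the
conjugations by the $d^2$ Weyl unitaries on $A_i$, so $d^2\cE_i-\id$ is
completely positive. For $0\le w\le w_*:=1-d^{-2}$, define
\begin{align*}
  \cN_{w,i}&=(1-w)\id+\frac{w}{d^2-1}\bigl(d^2\cE_i-\id\bigr),\\
  \cN_w&=\cN_{w,1}\circ\cdots\circ\cN_{w,n},\\
  f_d(w)&=w\log(d^2-1)+h(w).
\end{align*}
The channels $\cN_{w,i}$ commute with each other, and are self-adjoint with
respect to the trace. For $w>w_*$ we set $\cN_w=\cN_{w_*}$ and
$f_d(w)=f_d(w_*)=2\log d$.

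\begin{theorem}[Harnack inequality]
  \label{thm:harnack}
  Let $\rho$ and $\sigma$ be states on $A_1\ldots A_nB$ with $\rho^B=\sigma^B$
  and $\|\rho-\sigma\|_W\le nw$. Then, for every nonzero $\gamma\ge0$,
  \begin{equation}
    \label{eq:harnack}
    D\bigl(\rho\|\cN_w(\gamma)\bigr)\le D(\sigma\|\gamma)+n f_d(w).
  \end{equation}
\end{theorem}

With three non-commuting operators, there is no joint distribution on which to
run the proof of Lemma~\ref{lemma:classical}. Instead we move the noise onto a
test observable, using the following estimate
(cf.~\cite{DePalmaTrevisan}).

\begin{proposition}
  \label{prop:smoothing}
  Let $0<w\le w_*$, and let $X\ge0$ have a positive definite partial trace on
  $B$. Then $Y=\cN_w(X)$ is positive definite, $Y\ge(1-w)^nX$, and
  \[
    \|\log Y\|_L\le L_w:=\log\frac{(1-w)(d^2-1)}{w}.
  \]
\end{proposition}
\begin{proof}
Keeping only the identity term at each site gives $Y\ge(1-w)^nX$. For
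$Z\ge0$, put $\overline Z=d^2\cE_i(Z)$. Both $Z$ and $\overline Z-Z$ are
positive, and they occur in $\cN_{w,i}(Z)$ with the weights $1-w$ and
$\frac{w}{d^2-1}\le1-w$. Therefore
\begin{equation}
  \label{eq:sandwich}
  \frac{w}{d^2-1}\,\overline Z\le\cN_{w,i}(Z)\le(1-w)\,\overline Z .
\end{equation}
The lower bound, used at every site, shows that $Y>0$.

Now fix $i$ and write $Y=\cN_{w,i}(Z)$, where $Z$ results from applying the
noise at all other sites. By Eq.~(\ref{eq:sandwich}) and operator monotonicity
of the logarithm, the operator
$G_i=\log\bigl(\frac{w}{d^2-1}\overline Z\bigr)$ satisfies
$0\le\log Y-G_i\le L_w\1$. It acts trivially on $A_i$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:harnack}.}
We may assume $0<w\le w_*$. Indeed, $w=0$ is trivial, and for $w=w_*$ the
argument below does not use the size of $\|\rho-\sigma\|_W$, because
$L_{w_*}=0$.

Take any $X>0$ and let $Y=\cN_w(X)$. By Proposition~\ref{prop:smoothing} and
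Eq.~(\ref{eq:duality}),
\[\begin{split}
  \tr\rho\log X&\le\tr\rho\log Y-n\log(1-w)\\
               &\le\tr\sigma\log Y+nwL_w-n\log(1-w)\\
               &=\tr\sigma\log Y+nf_d(w).
\end{split}\]
Measuring in an eigenbasis of $Y$, data processing and Jensen's inequality
give
\[
  \tr\sigma\log Y\le D(\sigma\|\gamma)+\log\tr\gamma Y .
\]
With $\gamma'=\cN_w(\gamma)$ we have $\tr\gamma Y=\tr\gamma'X$. Hence
\[
  \tr\rho\log X-\log\tr\gamma'X\le D(\sigma\|\gamma)+nf_d(w).
\]
For a projective measurement $(\Pi_j)$, the supremum of the left hand side
over $X=\sum_jx_j\Pi_j>0$ is the relative entropy between
$(\tr\rho\Pi_j)_j$ and $(\tr\gamma'\Pi_j)_j$. Writing $D_M$ for the supremum
of this over all projective measurements, we have shown
\[
  D_M(\rho\|\gamma')\le D(\sigma\|\gamma)+nf_d(w).
\]

By Eq.~(\ref{eq:tensor}), this applies to $k$ copies with the same $w$:
\[
  \frac1kD_M\bigl(\rho^{\ox k}\|\gamma'^{\ox k}\bigr)
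     \le D(\sigma\|\gamma)+nf_d(w).
\]
By the theorem of Hiai and Petz~\cite{HiaiPetz}, the left hand side tends to
$D(\rho\|\gamma')$ as $k\to\infty$.\hfill$\Box$

\begin{remark}
\label{rem:tight}
\normalfont
Equality is possible for all $n$, $d$ and $w$. Let $B=B_1\ldots B_n$, let
$\rho$ be a product of maximally entangled states on the pairs $A_iB_i$, and
take $\sigma=\cN_w(\rho)$ and $\gamma=\1/d^{2n}$. Then
$\|\rho-\sigma\|_W\le nw$ and $S(\sigma)=nf_d(w)$, so both sides of
Eq.~(\ref{eq:harnack}) equal $2n\log d$.

The choice $\gamma=\1$ gives the entropy bound of~\cite{DePalmaTrevisan}. The
choice $n=1$, $\gamma=\1\ox\sigma^B$ gives the conditional entropy bound
of~\cite{BLT,Audenaert-et-al}. We do not recover the case of unequal
marginals in~\cite{Sharp}.
\end{remark}

\section{Distances from non-convex sets}
\label{sec:distances}
We call a non-empty set $C$ of nonzero positive semidefinite operators
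\emph{noise-stable} if $\cN_w(C)\subseteq C$ for all $w$. Any set preserved by
channels on individual sites qualifies. Examples, none of them assumed
convex, are:
\begin{itemize}
\item the states that are a product across a given partition of the sites, or
      across some member of a family of partitions;
\item the states that can be prepared in a given network of independent
      sources, without shared randomness;
\item the matrix product density operators of at most a given bond dimension;
\item the bipartite states without distillable entanglement, or without
      distillable key.
\end{itemize}
Unlike convexity, noise stability is preserved under arbitrary unions.

\begin{corollary}
  \label{cor:continuity}
  If $C$ is noise-stable, $\rho^B=\sigma^B$ and $\|\rho-\sigma\|_W\le nw$, then
  \[
    D_C(\rho)\le D_C(\sigma)+nf_d(w).
  \]
  No smaller bound holds for all such $C$ and all systems $B$, even if $C$ is
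  required to be convex.
\end{corollary}
\begin{proof}
Take the infimum over $\gamma\in C$ in Eq.~(\ref{eq:harnack}). For optimality,
use Remark~\ref{rem:tight} with $C=\{\1/d^{2n}\}$.
\end{proof}

In~\cite{Winter}, each regularized quantity is handled by its own argument.
Here regularization is automatic, and requires no relation between the sets
for different numbers of copies. For channels $\cM$ and $\cK$, let
$D(\cM\|\cK)$ be the supremum of the relative entropy of their outputs, over
common inputs with a reference system.

\begin{corollary}
  \label{cor:regularized}
  (a) Let $\rho$, $\sigma$ be states on $m$ sites, with trivial $B$ and
  $\frac12\|\rho-\sigma\|_1\le\epsilon$. For every $k$ and every noise-stable
  set $C_k$ of states on $mk$ sites,
  \[
    \frac1k\bigl|D_{C_k}(\rho^{\ox k})-D_{C_k}(\sigma^{\ox k})\bigr|
       \le mf_d(\epsilon).
  \]
  (b) Let $\cM$, $\cM'$ be channels with output dimension $d$ and
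  $\frac12\|\cM-\cM'\|_\diamond\le\epsilon$. For every channel $\cK$ from $k$
  inputs to $k$ outputs,
  \[
    D(\cM^{\ox k}\|\cN_\epsilon\circ\cK)\le D(\cM'^{\ox k}\|\cK)+kf_d(\epsilon).
  \]
\end{corollary}
\begin{proof}
(a) Write $\rho-\sigma=\epsilon'(\alpha-\beta)$, with states $\alpha,\beta$
and $\epsilon'\le\epsilon$. As in~\cite{DMTL}, put
$\omega_i=\alpha^{A_1\ldots A_i}\ox\beta^{A_{i+1}\ldots A_m}$. The operators
$X_i=\epsilon'(\omega_i-\omega_{i-1})$ show that
$\|\rho-\sigma\|_W\le m\epsilon$. Now apply Eq.~(\ref{eq:tensor}) and
Corollary~\ref{cor:continuity}, in both directions.

(b) Fix an input and let $B$ be its reference. Replace $\cM$ by $\cM'$ one use
at a time. The $i$-th change of the output has trace norm at most $2\epsilon$,
and vanishes when the $i$-th output is traced out. So the two output states
are at Wasserstein distance at most $k\epsilon$, and
Theorem~\ref{thm:harnack} applies.
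\end{proof}

\begin{remark}
\label{rem:converse}
\normalfont
For distributions, an approximate form of noise stability is also necessary.
Let $C$ be a set of distributions on words of length $n$. Suppose that
$D_C(p)\le D_C(q)+n\mu(w)$ whenever $p$ and $q$ have a coupling with expected
Hamming distance $nw$. Then, for all $p$, all $r\in C$ and $0<\delta<1$,
\[
  D_C(p)\le D(p\|N_\delta^{\ox n}r)+n\sup_w\bigl[\mu(w)-D_2(w\|\delta)\bigr],
\]
with $D_2$ the binary relative entropy. If $\mu\ge0$ is bounded and
$\mu(w)\to\mu(0)=0$ as $w\to0$, the supremum tends to zero with $\delta$. So
adding weakly noisy versions of its elements to $C$ hardly changes $D_C/n$.

To see this, write $N=N_\delta^{\ox n}$. Let $q$ be the $y$-marginal of
$P(y,x)=p(x)r(y)N(x|y)/(Nr)(x)$, and let $nw$ be the expected Hamming distance
under $P$. The chain rule gives
$D(p\|Nr)=D(q\|r)+D\bigl(P\|q(y)N(x|y)\bigr)$. The last term is at least
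$nD_2(w\|\delta)$, by data processing to the positions in which $x$ and $y$
differ.
\end{remark}

The constant $\kappa$ in Eq.~(\ref{eq:winter}) may be much smaller than the
logarithm of the dimension. It can be retained under a different weakening of
convexity. Call $C$ \emph{$m$-convex} if for all $\gamma_0,\gamma_1\in C$ and
$0<t<1$ there is a $\gamma\in C$ with
\begin{equation}
  \label{eq:mconvex}
  \gamma\ge(1-t)^m\gamma_0+t^m\gamma_1 .
\end{equation}
This holds if $C$ is the image of a product of $m$ convex sets under a map
that is affine in each argument. Indeed, mix all arguments in the same
proportion, and discard the cross terms, which are positive.

\begin{lemma}
  \label{lemma:mconvex}
  Let $C$ be compact and $m$-convex, with an element of full rank. If
  $\frac12\|\rho-\sigma\|_1\le\epsilon$, then
  \[
    |D_C(\rho)-D_C(\sigma)|\le\epsilon\kappa+m\,g(\epsilon).
  \]
\end{lemma}
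\begin{proof}
We follow~\cite{Winter}; that this method tolerates approximate convexity was
observed by Shirokov~\cite{Shirokov}. We may assume that the distance equals
$\epsilon>0$. Write $\rho-\sigma=\epsilon(\Delta-\Delta')$ with states
$\Delta,\Delta'$, put $t=\frac{\epsilon}{1+\epsilon}$, and let
\[
  \omega=(1-t)\sigma+t\Delta=(1-t)\rho+t\Delta' .
\]
Choose optimal $\gamma_0$ for $\sigma$ and $\gamma_1$ for $\Delta$. The right
hand side of Eq.~(\ref{eq:mconvex}) is a mixture of $(1-t)^{m-1}\gamma_0$ and
$t^{m-1}\gamma_1$. So operator monotonicity and joint convexity give
\[
  D_C(\omega)\le(1-t)D_C(\sigma)+tD_C(\Delta)+(m-1)h(t).
\]
On the other hand, $S(\omega)\le(1-t)S(\rho)+tS(\Delta')+h(t)$ implies, for
any set $C$,
\[
  D_C(\omega)\ge(1-t)D_C(\rho)+tD_C(\Delta')-h(t).
\]
Combine the two inequalities and multiply by $1+\epsilon$. Then exchange
$\rho$ and $\sigma$.
\end{proof}

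A term linear in $m$ is unavoidable. If $C$ consists of the product states of
$m$ qubits, then $D_C$ vanishes at $\proj{0}^{\ox m}$, and equals
$(m-1)h(\epsilon)$ at $(1-\epsilon)\proj{0}^{\ox m}+\epsilon\proj{1}^{\ox m}$.

\section{Stein's lemma}
\label{sec:stein}
From now on $B$ is trivial. For $0<\eta<1$, the hypothesis testing relative
entropy is
\[
  D_H^\eta(\rho\|\gamma)=-\log\min_T\tr\gamma T,
\]
where $0\le T\le\1$ and $\tr\rho T\ge1-\eta$. We measure the fluctuations of a
state on $n$ sites by
\[
  v(\rho)=\max\Bigl\{1,\ \sup_{\|G\|_L\le1}\sqrt{\Var_\rho G}\Bigr\},
\]
with $\Var_\rho G=\tr\rho G^2-(\tr\rho G)^2$. If $\|G\|_L\le1$, then
$\|G-\cE_i(G)\|\le1$ for every $i$. Telescoping, we get for every set $S$ of
sites
\begin{equation}
  \label{eq:local}
  \|G-\cE_S(G)\|\le|S|,\qquad\cE_S=\prod_{i\in S}\cE_i .
\end{equation}
In particular $v(\rho)\le n$.

\begin{theorem}
  \label{thm:stein}
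  For every $0<\eta<1$ there is a constant $c_\eta$, depending only on $\eta$,
  with the following property. For every noise-stable set $C$ of states on $n$
  sites, and every state $\rho$, with $v=v(\rho)$,
  \[
    \Bigl|\inf_{\gamma\in C}D_H^\eta(\rho\|\gamma)-D_C(\rho)\Bigr|
       \le c_\eta\,v\log\frac{2nd^2}{v}.
  \]
\end{theorem}

For fixed $d$, the right hand side is $o(n)$ whenever $v(\rho)=o(n)$. Then
$D_C(\rho)$ is, to leading order, the Stein exponent against the worst
alternative in $C$, for every $\eta$; thus the strong converse is included.
The test may depend on the alternative. If $C$ is compact and convex, the
minimax theorem supplies one test for all of $C$.

\medskip
\begin{proof}
Put $w=\frac{v}{2n}\le\frac12$ and $L=\log\frac{2nd^2}{v}$, so that $L\ge L_w$
and $L\ge1$. Write $\xi'=\cN_w(\xi)$ for any state $\xi$. Since
$1-w\ge4^{-w}$, Proposition~\ref{prop:smoothing} yields
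\begin{equation}
  \label{eq:primed}
  \xi\le2^v\xi',\qquad\Var_\rho(\log\xi')\le v^2L^2 .
\end{equation}
By the first inequality, replacing $\gamma$ by $\gamma'\in C$ increases
neither $D(\rho\|\gamma)$ nor $D_H^\eta(\rho\|\gamma)$ by more than $v$. It is
therefore enough to compare these two quantities at $\gamma'$, uniformly in
$\gamma$.

Let $a=\tr\rho\log\gamma'$ and $b=\tr\rho\log\rho'$. As
$0\le D(\rho\|\rho')\le v$,
\begin{equation}
  \label{eq:ab}
  b-a\le D(\rho\|\gamma')\le b-a+v .
\end{equation}
Put $\theta=\frac18\min\{\eta,1-\eta\}$ and $t=vL/\theta$. Let $P$ be the
spectral projector of $\log\gamma'$ for the interval $[a-t,a+t]$, and $Q$ that
of $\log\rho'$ for $[b-t,b+t]$. By Eq.~(\ref{eq:primed}) and Chebyshev's
inequality, each has probability at least $1-\theta^2$ under $\rho$. Hence
both $QP\sqrt\rho$ and $PQ\sqrt\rho$ are within $2\theta$ of $\sqrt\rho$ in
Hilbert-Schmidt norm.

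The test $T=PQP$ therefore has $\tr\rho T\ge1-4\theta\ge1-\eta$. Since
$\tr Q\le2^{t-b}$, it also has
\[
  \tr\gamma'T\le2^{a+t}\tr Q\le2^{a-b+2t}.
\]

For the converse, we use $\gamma'\ge2^{a-t}P\ge2^{a-t}PQP$ and
$Q\ge2^{-b-t}Q\rho'Q\ge2^{-b-t-v}Q\rho Q$. Every test with
$\tr\rho T\ge1-\eta$ thus satisfies
\[\begin{split}
  \tr\gamma'T&\ge2^{a-b-2t-v}\,\tr(T\,PQ\rho QP)\\
             &\ge2^{a-b-2t-v}\,(1-\eta-4\theta).
\end{split}\]
The last factor is at least $\frac{1-\eta}{2}$. Together with
Eq.~(\ref{eq:ab}), we obtain
\[
  \bigl|D_H^\eta(\rho\|\gamma')-D(\rho\|\gamma')\bigr|
     \le2t+v+\log\frac{2}{1-\eta},
\]
which proves the claim because $v,L\ge1$.
\end{proof}

The next proposition provides correlated sources to which the theorem applies.
Its first part is a version of the familiar Efron-Stein, or Poincar\'e,
argument.

\begin{proposition}
  \label{prop:sources}
  (a) Let $\ket\Psi$ on $A_1\ldots A_nR$ purify $\rho$. Suppose that there are
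  projectors $\Pi_1,\ldots,\Pi_J$, each acting on $R$ and at most $\ell$ sites,
  and a number $\lambda>0$, such that
  \[
    \Pi_j\ket\Psi=0,\qquad\sum_j\Pi_j\ge\lambda\bigl(\1-\proj\Psi\bigr).
  \]
  Then $v(\rho)\le\max\{1,\ell\sqrt{J/\lambda}\}$.

  (b) For any two states,
  \[
    v(\rho)^2\le v(\sigma)^2+5n\,\|\rho-\sigma\|_W .
  \]
\end{proposition}
\begin{proof}
Let $\|G\|_L\le1$.

(a) Let $S_j$ be the set of sites on which $\Pi_j$ acts. The operator
$\cE_{S_j}(G)$ commutes with $\Pi_j$, so $\Pi_j\cE_{S_j}(G)\ket\Psi=0$. By
Eq.~(\ref{eq:local}), $\|\Pi_jG\ket\Psi\|\le\ell$. Hence
\[
  \lambda\Var_\rho G=\lambda\bra\Psi G\bigl(\1-\proj\Psi\bigr)G\ket\Psi\le J\ell^2 .
\]

(b) Put $K=G-(\tr\sigma G)\1$, so that $\|K\|\le2n$ by Eq.~(\ref{eq:local}).
For each $i$ there is a Hermitian $K_i$, acting trivially on $A_i$, with
$\|K-K_i\|\le\frac12$. Then $\|K^2-K_i^2\|\le2n+\frac14$, whence
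$\|K^2\|_L\le5n$. By Eq.~(\ref{eq:duality}),
\[
  \Var_\rho G\le\tr\rho K^2\le\Var_\sigma G+5n\,\|\rho-\sigma\|_W .
\]
\end{proof}

Suppose that $d$, $\ell$ and $\lambda$ are fixed and $J=O(n)$. Then the error
in Theorem~\ref{thm:stein} is $O(\sqrt n\log n)$. This covers products of
arbitrary mixed states, by purifying each factor. It also covers outputs of
circuits of bounded depth, and more generally unique gapped ground states of
frustration-free local Hamiltonians with $O(n)$ terms. Tracing out sites is
allowed, since they can be absorbed into $R$. By part~(b), the error is still
$o(n)$ for any source at Wasserstein distance $o(n)$ from one of these.

For an i.i.d.\ source and the separable states, we recover the generalized
Stein's lemma of entanglement theory~\cite{HayashiYamasaki,Lami}. The proof
above uses neither convexity nor closure under tensor products, permutations
or partial traces.

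\section{Gibbs families}
\label{sec:gibbs}
Gibbs families are in general not noise-stable. We first dispose of the
one-parameter family mentioned in~\cite{Winter}.

\begin{remark}
\normalfont
Let $H\ge0$ have ground state energy $0$, on a space of dimension $k$, and let
$C$ be the closure of its Gibbs states at positive temperature. Put
$s(E)=\max\{S(\omega):\tr\omega H\le E\}$. Lagrange duality gives
$D_C(\rho)=s(\tr\rho H)-S(\rho)$. Since $s$ is concave and non-decreasing, the
first term varies by at most
\[
  s(\epsilon\|H\|)-s(0)
\]
between states at trace distance at most $\epsilon$. This is attained by mixing
a ground state with a state of highest energy. By Fannes' inequality, for
$\epsilon\le\frac12$ the displayed quantity is therefore the modulus of
continuity of $D_C$, up to an error of at most $\epsilon\log k+h(\epsilon)$.
\end{remark}

Now let the couplings vary as well. Consider a hypergraph $\cG$ on $m$ sites of
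dimension $d$. We assume that its edges cover all sites, and that no edge
contains another. Let $C_\cG$ be the closure of the set of states
\[
  \frac{e^{-H}}{\tr e^{-H}},\qquad H=\sum_{e\in\cG}H_e,
\]
with arbitrary Hermitian $H_e$ acting on the sites in $e$. The distance from
$C_\cG$ measures the correlations that the marginals on the edges do not
explain~\cite{LPW,Zhou}. Define
\[
  \mu_d(\epsilon)=\sup_{\frac12\|\rho-\sigma\|_1\le\epsilon}
     \bigl|D_{C_\cG}(\rho)-D_{C_\cG}(\sigma)\bigr| .
\]
Define $\mu_d^{\rm cl}(\epsilon)$ in the same way, with all Hamiltonians and
states diagonal in a fixed product basis.

The hypergraph is \emph{acyclic} if its edges can be ordered so that, for each
$j>1$, the set $s_j=e_j\cap(e_1\cup\dots\cup e_{j-1})$ lies in a single earlier
edge. We put $s_1=\emptyset$.

\begin{theorem}
  \label{thm:gibbs}
  Let $\epsilon>0$.

  (a) If the edges of $\cG$ are pairwise disjoint, then
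  $\mu_d(\epsilon)\le m\bigl(\epsilon\log d+g(\epsilon)\bigr)$. Otherwise
  $\mu_d(\epsilon)\ge\log d$ for every $d\ge2$.

  (b) If $\cG$ is acyclic, then
  $\mu^{\rm cl}_d(\epsilon)\le m\bigl(\epsilon\log d+g(\epsilon)\bigr)$.
  Otherwise
  \[
    \liminf_{d\to\infty}\frac{\mu^{\rm cl}_d(\epsilon)}{\log d}\ge1 .
  \]
\end{theorem}

The obstruction in~(a) extends the known discontinuity at the three-qubit GHZ
state~\cite{Chen,Rodman}. The one in~(b) is a loss of uniformity as the
alphabet grows; see~\cite{StraszakVishnoi} for the related question of the
stability of maximum entropy distributions.

\medskip
\begin{proof}
\emph{Upper bounds.} In both cases there are at most $m$ edges, and
$\kappa\le m\log d$. By Lemma~\ref{lemma:mconvex}, it suffices to exhibit a
multi-affine parametrization with one argument per edge.

For disjoint edges, $C_\cG$ is the set of products of arbitrary states on the
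edges. For acyclic $\cG$, the classical family consists of all distributions
\begin{equation}
  \label{eq:kernels}
  \prod_jW_j\bigl(x_{e_j\setminus s_j}\big|x_{s_j}\bigr)
\end{equation}
with stochastic matrices $W_j$. Indeed, let $e_r$ be the last edge. In a Gibbs
distribution, the variables in $e_r\setminus s_r$ occur only in $H_{e_r}$.
Summing them out leaves a function of $x_{s_r}$, which can be absorbed into an
earlier term. Induction gives the form~(\ref{eq:kernels}). Conversely, strictly
positive $W_j$ give Gibbs distributions. Taking closures gives all stochastic
matrices, by compactness.

\medskip\noindent
\emph{A criterion for the lower bounds.} Let $\rho$ have full rank, and let
$\omega$ have the same edge marginals. Then
\begin{equation}
  \label{eq:criterion}
  D_{C_\cG}(\rho)\ge S(\omega)-S(\rho).
\end{equation}
Indeed, for a Gibbs state $\gamma$ we have
$-\tr\rho\log\gamma=-\tr\omega\log\gamma\ge S(\omega)$. This passes to limit
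points of full rank, and at all other limit points
$D(\rho\|\gamma)=\infty$. We also use the standard fact that the state of
maximal entropy with the edge marginals of such a $\rho$ is a Gibbs state.

\medskip\noindent
\emph{Lower bound in (a).} Let $e\ne e'$ be intersecting edges. Then $e\cup e'$
lies in no edge. Choose pairwise non-orthogonal unit vectors $\ket{c_x}$,
$x=0,\ldots,d-1$, and put
\[
  \ket{u_x}=\ket x^{\ox e}\,\ket{c_x}^{\ox(e'\setminus e)}\,\ket{0\ldots0},
  \quad\ket\psi=\frac1{\sqrt d}\sum_x\ket{u_x},
\]
where the zeros occupy the remaining sites.

We claim that $\psi$ is the only state with its edge marginals. Let $\omega$
have the same ones. The remaining sites are then in the state
$\ket{0\ldots0}$. The marginal on $e$ forces every vector in the support of
$\omega$ to have the form
$\sum_x\ket x^{\ox e}\ket{\phi_x}\ket{0\ldots0}$. Since $e\cap e'\ne\emptyset$,
the marginal on $e'$ forces each $\ket{\phi_x}$ to be a multiple of
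$\ket{c_x}^{\ox(e'\setminus e)}$. So
$\omega=\sum_{x,y}\omega_{xy}\ket{u_x}\!\bra{u_y}$. Its marginal on $e$ has the
entries $\omega_{xy}\langle c_y|c_x\rangle^{|e'\setminus e|}$, and these
determine all $\omega_{xy}$. This proves the claim.

Let $\pi$ be the maximally mixed state. By the claim and compactness, the
maximum entropy states for the edge marginals of $(1-t)\psi+t\pi$ converge to
$\psi$ as $t\to0$. Hence $\psi\in C_\cG$. Letting $\ket{c_x}\to\ket x$, we find
that the GHZ state $\psi_0$ on $e\cup e'$, padded with zeros, belongs to
$C_\cG$.

The dephased GHZ state $\overline\psi_0$ has the same edge marginals as
$\psi_0$, and entropy $\log d$. Apply Eq.~(\ref{eq:criterion}) to
$\rho=(1-t)\psi_0+t\pi$ and $\omega=(1-t)\overline\psi_0+t\pi$. As $t\to0$, we
have $\rho\to\psi_0$, while the lower bound tends to $\log d$.

\medskip\noindent
\emph{Lower bound in (b).} Call two sites adjacent if they lie in a common
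edge. By~\cite{BFMY}, a hypergraph that is not acyclic contains one of the
following:
\begin{itemize}
\item a set of $k\ge3$ pairwise adjacent sites that lies in no edge;
\item a chordless cycle of at least four sites.
\end{itemize}
In the first case, place variables $x_1,\ldots,x_k\in\{0,\ldots,d-1\}$ on these
sites. In the second case, put $k=3$, place $x_1$ and $x_2$ on two consecutive
sites of the cycle, and place a copy of $x_3$ on each of its other sites. Set
all remaining sites to $0$. In both cases:
\begin{itemize}
\item[(i)] no edge sees all $k$ variables;
\item[(ii)] every pair of variables is seen by some edge;
\item[(iii)] the configurations so obtained form the zero set of a sum of
      non-negative functions on the edges.
\end{itemize}
We identify a distribution of $(x_1,\ldots,x_k)$ with the resulting
distribution on the $m$ sites.

Fix $0<t<\min\{\epsilon,1\}$. Put
\[
  N=\Bigl\lfloor\frac d{2k}\Bigr\rfloor,\qquad
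  M=\Bigl\lfloor\frac{td}{(8k)^k}\Bigr\rfloor ,
\]
with $d$ so large that $M\ge1$. Then $N\ge d/(4k)$ and $M\le N$. Let $p$ be the
law of the sum of two independent uniform variables on $\{0,\ldots,N-1\}$. For
all integers $x$,
\begin{equation}
  \label{eq:smooth}
  p(x)\le N^{-1},\qquad|p(x)-p(x-1)|\le N^{-2}.
\end{equation}
Draw $x_1,\ldots,x_{k-1}$ independently from $p$, and set
\[
  x_k=x_1+\dots+x_{k-1}+z .
\]
Let $P$ be the joint law for $z=0$, and $Q$ the joint law for an independent
$z$ that is uniform on $\{0,\ldots,M-1\}$. All values are smaller than $d$, and
$S(Q)=S(P)+\log M$.

The distribution $P$ lies in the classical family. To see this, take the
Hamiltonian
\[
  \beta\Bigl(x_k-\sum_{i<k}x_i\Bigr)^2-\sum_{i<k}\ln\bigl(p(x_i)+\beta^{-1}\bigr),
\]
which is admissible by~(ii). Add $\beta$ times the function in~(iii), and let
$\beta\to\infty$.

Next, the proper marginals of $P$ and $Q$ are close. Summing out $x_k$ gives
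identical results. Summing out $x_i$, for $i<k$, gives results that differ
pointwise by at most $MN^{-k}$, by Eq.~(\ref{eq:smooth}). So if $E_i$ denotes
averaging over the $d$ values of $x_i$, then
$\|E_i(P-Q)\|_\infty\le MN^{-k}/d$ for all $i$. Define
\[
  \nu=\Bigl(\id-\prod_{i=1}^k(\id-E_i)\Bigr)(P-Q).
\]
The $E_i$ are commuting projections, so $E_i\nu=E_i(P-Q)$ for all $i$. In
particular $\nu$ sums to zero. The $E_i$ also contract the maximum norm, so
expanding the product gives
\[
  \|\nu\|_\infty\le2^kMN^{-k}/d\le t\,d^{-k}.
\]

Let $U$ be the uniform distribution of the $k$ variables. Then
$U'=U+\frac{1-t}{t}\nu$ is a probability distribution with $U'\le2U$, and so
$S(U')\ge S(U)-1$. The two distributions
\[
  R=(1-t)P+tU,\qquad R'=(1-t)Q+tU'
\]
have equal proper marginals. By~(i), they have equal edge marginals.
Concavity of the entropy, and the bound
$S(R)\le(1-t)S(P)+tS(U)+h(t)$, give
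\[
  S(R')-S(R)\ge(1-t)\log M-2 .
\]
Mix both with a vanishing amount of the uniform distribution on all $m$ sites,
and apply Eq.~(\ref{eq:criterion}). Since $\frac12\|R-P\|_1\le t<\epsilon$, we
get
\[
  \mu^{\rm cl}_d(\epsilon)\ge(1-t)\log M-2 .
\]
Finally divide by $\log d$, and let first $d\to\infty$ and then $t\to0$.
\end{proof}

\begin{remark}
\normalfont
The quantum jump is extensive even at fixed local dimension. Take a chain of
$m$ qubits with nearest-neighbour interactions, and use the construction
in~(a) on $\lfloor m/3\rfloor$ disjoint triples of consecutive sites. The
product of the states $\psi$ is again determined by its edge marginals. Hence
$\mu_2(\epsilon)\ge\lfloor m/3\rfloor$ for every $\epsilon>0$. In contrast,
Corollary~\ref{cor:regularized}(a) gives the bound $mf_2(\epsilon)$ for the
distance from matrix product density operators of bounded bond dimension on
the same chain.
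\end{remark}

\section{Conclusions}
Two basic properties of relative entropy distances, their asymptotic
continuity and their meaning as a Stein exponent for concentrating sources,
hold for every set that tolerates local depolarizing noise. In Wasserstein
distance, the optimal modulus of continuity for this class is no worse than for
its convex members. For the Gibbs states of a fixed hypergraph, a bound uniform
in the local dimension exists just in the cases where the family can be
assembled from independently chosen states or classical channels.

Several questions remain open. We have not characterized all sets of quantum
states with a uniformly continuous relative entropy distance; the converse in
Remark~\ref{rem:converse} is proved for distributions only. We do not know the
optimal form of Lemma~\ref{lemma:mconvex}, nor whether the logarithm in
Theorem~\ref{thm:stein} is needed. Finally, all our results are finite
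dimensional. In view of the energy-constrained bounds of~\cite{Winter}, it is
natural to look for a version of Theorem~\ref{thm:harnack} with thermal noise
and a Gibbs entropy in place of $\log d$.

\end{document}
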